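# Ridge Survives Feature Learning up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

With a frozen tangent kernel, gradient flow tracks ridge regression, and early stopping attains the Bayes rate of the associated Gaussian process. We determine how much feature learning these facts survive. Suppose the tangent kernel stays within a factor $\kappa$ of a reference kernel, but otherwise moves arbitrarily and may depend on the labels. We show that one exponent,
$$\gamma(\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},$$
separates two regimes. If the kernel learning curve decays as $t^{-\alpha}$ with $\alpha<\gamma$, gradient flow in every such model minimises the ridge objective up to a constant factor at all times. If $\alpha>\gamma$, it can miss the ridge optimum by a polynomial factor.

For a Gaussian process with eigenvalues $j^{-b}$, the critical drift is $\kappa_c=\big((\sqrt b+1)/(\sqrt b-1)\big)^2$. Below $\kappa_c$, arc ridge attains the Bayes rate in every model, without a validation set. Above it, there are smooth models in which no stopping rule does, and we find the exact worst-case exponent. We also obtain the sharp exponent by which the limiting interpolant can exceed the minimum norm.

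## 1 Introduction

The kernel regime gives training a regulariser and a prior. Gradient flow converges to the minimum-norm interpolant of the Neural Tangent Kernel (NTK) [1, 2]. Stopped at time $t$, it behaves like ridge regression of strength $1/t$ [3–5], which is the posterior mean of a Gaussian process (GP).

Once features move, the exact versions of these statements fail. Whittle et al. [6] show that anchored ridge no longer selects the gradient-flow limit. They propose to penalise the squared length of the training path instead, a method they call *arc ridge*. Vardi and Shamir [7] rule out any informative exact regulariser for a single ReLU neuron, and suggest seeking approximate ones. For statistical purposes, approximate is enough. The question is therefore how far the kernel can move before ridge, and the prior behind it, stop describing training up to constants.

We measure movement multiplicatively, through $k\preceq k_t\preceq\kappa k$. This allows every eigenvalue to change by a large factor and the eigenvectors to rotate indefinitely. Since all these kernels define equivalent norms, one might expect any finite $\kappa$ to affect only constants. That expectation is false for every $\kappa>1$. While fitting one direction, a moving kernel can deposit error in many slower directions, and each deposit then produces further ones. We compute the exact growth rate of this cascade.

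**Contributions.**

- **An approximate regulariser for every architecture.** Below the exponent $\gamma$, gradient flow solves ridge regression up to a constant factor. There is no dependence on width or on the smallest eigenvalue (Theorems 3.1 and 3.2).
- **The attainable scaling laws.** We determine, up to endpoints, which loss exponents a drift of size $\kappa$ can produce (Theorem 3.3).
- **The sharp bias at convergence.** The trained interpolant exceeds the minimum norm by a factor at most of order $\chi^{(1-\gamma)/2}$, where $\chi$ is the Gram condition number. The exponent is optimal (Theorem 3.4).
- **The breaking point of the NN-GP correspondence.** Arc ridge attains the Bayes rate below $\kappa_c$. Above $\kappa_c$, even oracle stopping can lose a power of the sample size (Theorem 4.1).

Appendix C also answers, negatively, the question in [6] of whether their Riemannian Gibbs Process is Kolmogorov consistent.

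## 2 Problem Setting

Let $f(x;\theta)$ be a differentiable model. Let $\mu$ be an empirical or population input distribution, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. We train by gradient flow on $\frac12\|Y-f(\cdot;\theta)\|^2$ and set
$$r_t=Y-f(\cdot;\theta_t),\qquad h_t=f(\cdot;\theta_t)-f(\cdot;\theta_0),\qquad s(t)=\int_0^t\|\dot\theta_u\|\,du .$$
Thus $s(t)^2$ is arc ridge. The NTK is $k_t(x,x')=\langle\nabla_\theta f(x;\theta_t),\nabla_\theta f(x';\theta_t)\rangle$.

Fix a reference kernel $k$ with separable reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|_k)$ and bounded evaluation map $S:\mathcal H\to L^2(\mu)$. Put $K=SS^*$. For $n$ training inputs, $K$ is the Gram matrix divided by $n$.

**Assumption 2.1 (Bounded kernel drift).** There is $\kappa>1$ such that $k\preceq k_t\preceq\kappa k$ for all $t\ge0$, in the order of positive semidefinite kernels.

Equivalently, $k_t(x,x')=\langle k(x,\cdot),M_tk(x',\cdot)\rangle_k$ for self-adjoint operators $I\preceq M_t\preceq\kappa I$ on $\mathcal H$. Gradient flow then satisfies
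$$\dot h_t=M_tS^*r_t,\qquad \dot r_t=-SM_tS^*r_t,\qquad \dot s^2=\langle S^*r_t,M_tS^*r_t\rangle_k=-\tfrac12\tfrac{d}{dt}\|r_t\|^2. \tag{1}$$
In particular, $\|h_t\|_k\le\sqrt\kappa\,s(t)$. We write $\gamma=\gamma(\kappa)$, so that
$$1-\gamma=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$
For example, $\gamma(2)\approx0.97$, $\gamma(10)\approx0.73$ and $\gamma(100)\approx0.33$.

Our benchmark is the optimal ridge objective
$$\mathcal R(t)=\min_{h\in\mathcal H}\Big\{\|r_0-Sh\|^2+\frac{\|h\|_k^2}{t}\Big\}=\langle r_0,(I+tK)^{-1}r_0\rangle .$$
A task *has exponent* $\alpha>0$ if the frozen-kernel loss satisfies $\|e^{-tK}r_0\|^2\asymp t^{-\alpha}$ as $t\to\infty$. Here $\asymp$ means equality up to positive constant factors.

## 3 Ridge Governs Gradient Flow Below a Critical Exponent

### 3.1 A monotone quantity

With a frozen kernel, the distance to every interpolant decreases during training. Under drift this distance can grow, but only if the loss falls enough to compensate.

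**Theorem 3.1 (Monotonicity).** Under Assumption 2.1, if $h^\dagger\in\mathcal H$ satisfies $Sh^\dagger=r_0$, then
$$\|h_t-h^\dagger\|_k^{\gamma}\,\|r_t\|^{1-\gamma}$$
is non-increasing in $t$.

Once the realised path $M_t$ is fixed, the residual equation is linear. We can therefore apply Theorem 3.1 separately to each spectral band of the labels, even though $M_t$ depends on all of them.

**Theorem 3.2 (Gradient flow solves ridge regression up to a constant).** Let Assumption 2.1 hold. For every $0<\beta<\gamma$ and $t>0$,
$$\|r_t\|^2+\frac{s(t)^2}{t}\le C_{\kappa,\beta}\int_0^1u^{\beta-1}\mathcal R(ut)\,du. \tag{2}$$
In particular, suppose $\mathcal R(ut)\le A\,u^{-\alpha}\mathcal R(t)$ for all $u\in(0,1]$, with $0\le\alpha<\gamma$. Then
$$\mathcal R(t)\le\|r_t\|^2+\frac{\|h_t\|_k^2}{t}\le\|r_t\|^2+\frac{\kappa\,s(t)^2}{t}\le C_{\kappa,\alpha}\,A\,\mathcal R(t). \tag{3}$$

Every task of exponent $\alpha<\gamma$ meets this hypothesis, with one $A$ for all $t$. On such tasks the arc ridge objective and the optimal kernel ridge objective agree up to constants throughout training.

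### 3.2 The failure of ridge above the critical exponent

Define the *training exponent* by $\hat\alpha=\sup\{a:\|r_t\|^2=O(t^{-a})\}$.

**Theorem 3.3 (Attainable scaling laws).** Consider a task of exponent $\alpha$.

(a) Under Assumption 2.1, $\hat\alpha\ge\min(\alpha,\gamma)$. If $\alpha\le1$, then also $\hat\alpha\le\alpha$.

(b) If in addition $\alpha<\gamma$, then $\|r_t\|^2\asymp t^{-\alpha}$ and $\|h_t\|_k^2\asymp s(t)^2\asymp t^{1-\alpha}$.

(c) Let $K$ be compact, with positive eigenvalues $\lambda_j\downarrow0$ satisfying $\lambda_{j+1}/\lambda_j\to1$. Let $\alpha'>\gamma$, and require $\alpha'\le\alpha$ if $\alpha\le1$. Then some smooth model, with parameters in a Hilbert space, satisfies Assumption 2.1 and has $\|r_t\|^2\asymp t^{-\alpha'}$. If $\alpha'<\min(\alpha,1)$, this model also satisfies
$$\inf_{t\ge0}\big(\|r_t\|^2+\lambda\|h_t\|_k^2\big)\ge c\lambda^{\alpha'}\qquad(0<\lambda\le1),$$
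which exceeds $\mathcal R(1/\lambda)$ by a power of $1/\lambda$.

There are thus three phases.

| Task exponent | Closure of the set of attainable training exponents |
|---|---|
| $\alpha\le\gamma$ | $\{\alpha\}$ |
| $\gamma<\alpha\le1$ | $[\gamma,\alpha]$ |
| $\alpha>1$ | $[\gamma,\infty]$ |

The same exponent controls training to convergence.

**Theorem 3.4 (The bias at convergence).** Let the training set be finite and let $K\succ0$ have condition number $\chi$. Let $B=\min\{\|h\|_k:Sh=r_0\}$. Under Assumption 2.1,
$$\frac{\|h_\infty\|_k}{\sqrt\kappa}\le s(\infty)\le B\,\frac{\chi^{(1-\gamma)/2}-\gamma}{1-\gamma}.$$
Conversely, fix $\kappa>1$ and $\eta>0$. There are smooth finite-dimensional models satisfying Assumption 2.1, with $B=1$ and $\chi\to\infty$, for which $\|h_\infty\|_k\ge c\,\chi^{(1-\gamma)/2-\eta}$.

The usual path-length argument [9] gives the factor $\chi^{1/2}$. At $\kappa=2$, the optimal factor is about $\chi^{0.015}$.

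## 4 Arc Ridge and the NN-GP Correspondence

Take $n$ fixed inputs and let $r_0=f^\dagger+\xi$. Here $f^\dagger\sim\mathcal{GP}(0,k)$, and $\xi$ is independent $\mathcal N(0,\sigma^2)$ label noise with $\sigma>0$ fixed. Suppose $K$ has eigenvalues $\lambda_j\asymp j^{-b}$ for $1\le j\le n$, uniformly in $n$, with $b>1$. Put
$$\lambda=\sigma^2/n,\qquad \mathrm{Err}(t)=\|Sh_t-f^\dagger\|^2 .$$
The posterior mean $m$ is the ridge estimator of strength $\lambda$. Its risk is
$$\mathcal B_n=\sum_j\frac{\lambda\lambda_j}{\lambda+\lambda_j}\asymp n^{-(1-1/b)}.$$
In our normalisation, arc ridge [6] stops training at
$$T=\inf\{t:\dot s(t)\le\lambda s(t)\}.$$
This rule requires no knowledge of $k$, $b$ or $\kappa$.

**Theorem 4.1 (Sharp threshold).** Let $\kappa_c=\Big(\dfrac{\sqrt b+1}{\sqrt b-1}\Big)^2$.

(a) Suppose $\kappa<\kappa_c$. Uniformly over models satisfying Assumption 2.1, $\mathbb E\,\mathrm{Err}(1/\lambda)\le C\mathcal B_n$, and arc ridge satisfies
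$$\mathrm{Err}(T)=O_P(\mathcal B_n),\qquad \|S(h_T-m)\|^2+\lambda\|h_T-m\|_k^2=O_P(\mathcal B_n).$$

(b) Suppose $\kappa>\kappa_c$, and put
$$\rho=\frac{b\gamma}{b\gamma+1}<1-\frac1b .$$
Fix $\eta>0$. There is a deterministic time $t_n$ at which every model satisfying Assumption 2.1 has $\mathbb E\,\mathrm{Err}(t_n)\le Cn^{-\rho+\eta}$. For $\lambda_j=j^{-b}$, there are smooth models, chosen independently of the labels and satisfying Assumption 2.1 for all labels, such that
$$\mathbb P\Big(\inf_{t\ge0}\mathrm{Err}(t)\ge n^{-\rho-\eta}\Big)\to1 .$$

The kernel path in (a) may depend arbitrarily on the noise. The last bound in (a) also controls the distance to the posterior mean on test inputs, whenever the covariance comparison $\|h\|_{\rm test}^2\le C(\|Sh\|^2+\lambda\|h\|_k^2)$ holds on $\mathcal H$.

The threshold can be large. The population NTK of a deep ReLU network on $\mathbb S^{d-1}$ has $b=d/(d-1)$ [11]. For this spectrum,
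$$\kappa_c=(\sqrt d+\sqrt{d-1})^4\sim16d^2 .$$

## 5 Conclusion and Limitations

Ridge and the GP prior describe gradient flow up to constants far beyond the frozen-kernel regime. The exponent $\gamma(\kappa)$ marks where that guarantee ends, for learning curves, for the implicit bias and for statistical risk.

Assumption 2.1 is a hypothesis on the trajectory, and we do not prove it for general $\mu$P networks. Our lower bounds use constructed models, so they do not show that standard architectures attain the worst case. Theorem 4.1 concerns risk, not calibration, and leaves the case $\kappa=\kappa_c$ open. All results are for continuous time and squared loss.

## A Assumptions

**Bounded kernel drift.**

*Statement.* $k\preceq k_t\preceq\kappa k$ along the trajectory.

*Used by.* All upper bounds. For statements about the training inputs alone, one may take the input space to be the training set. The assumption then concerns only Gram matrices.

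*Justification.* On the training set, the Jacobian conditioning assumption of [6] implies ours for some finite $\kappa$. Ours allows $K$ itself to be arbitrarily ill-conditioned. It holds for all data when $f(x;\theta)=\langle\Psi(\theta),\phi(x)\rangle$ and $I\preceq D\Psi D\Psi^*\preceq\kappa I$, however nonlinear $\Psi$ is. In a mean-field two-layer network, the NTK is an average of positive semidefinite kernels over neurons. The assumption therefore holds while the density of the neuron law, relative to a reference measure, stays in $[1,\kappa]$.

*Changes of scale.* If $a(t)k\preceq k_t\preceq\kappa a(t)k$, the equations for $h$ and $r$ in (1) hold in the time variable $\int_0^ta$. Growth of the overall kernel scale therefore does not count as drift for statements about the function-space path.

## B Extended Related Work

**Fixed kernels.** The comparisons between early stopping and ridge in [3–5], and the recent analyses [13, 14], diagonalise a fixed operator. Here the operators $SM_tS^*$ need not commute with $K$ or with one another. Lemma D.4 recovers the usual spectral-filter bounds up to the exponent $\gamma$.

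**Implicit regularisers and path length.** Commuting parametrisations have an exact Bregman regulariser [8]. If its Hessian lies between $\kappa^{-1}I$ and $I$, the distance to an interpolant grows by at most a factor $\sqrt\kappa$. The growth in Theorem 3.4 is therefore impossible in that class. Vardi and Shamir [7] prove a factor-two norm bound for one neuron. General path-length bounds appear in [9, 10]. Our use of Nash's theorem to turn a metric into a parametrisation follows [8].

**Related perturbation problems.** Assumption 2.1 is a form of the range invariance condition in nonlinear inverse problems, where it is used for variational and Newton-type methods [15]. It is also equivalent to a relative error in the gradient, studied for strongly convex objectives in [16]. We first found the exponent through weighted maximal regularity estimates of the kind in [17], although the proofs below do not use them. Lemma D.1 combines the classical inequalities of Kantorovich and Buzano.

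## C Extended Results

**Corollary C.1 (Growing kernel scale).** Suppose $a(t)k\preceq k_t\preceq\kappa a(t)k$, where $a(t)\asymp(1+\|h_t\|_k)^\nu$ and $0\le\nu\le2$. On a task of exponent $\alpha<\gamma$,
$$\|r_t\|^2\asymp t^{-2\alpha/(2-\nu(1-\alpha))}.$$

At $\nu=1$ this is the exponent $2\alpha/(1+\alpha)$, which Bordelon et al. [12] derived in a solvable linear model. Here it follows from the kernel bounds alone.

**Proposition C.2 (The Riemannian Gibbs Process is not consistent).** There is a smooth model that satisfies the Jacobian conditioning assumption of [6] globally, and Assumption 2.1 with $\kappa=4$, whose Riemannian Gibbs densities are not Kolmogorov consistent at any temperature.

## D Preliminary Lemmas

Fix any measurable path $I\preceq M_t\preceq\kappa I$. Let $U(t)$ be the solution operator of $\dot v=-SM_tS^*v$, so that $r_t=U(t)r_0$. Define the seminorm
$$\ell_t(v)=\int_0^t\|M_u^{1/2}S^*U(u)v\|\,du ,$$
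so that $s(t)=\ell_t(r_0)$. Differential identities hold almost everywhere. We omit the subscript $k$ when the space is clear.

### D.1 Upper bounds

**Lemma D.1 (Angle inequality).** If $I\preceq M\preceq\kappa I$, then for all $w,g$,
$$\gamma\langle w,g\rangle\langle w,Mg\rangle+(1-\gamma)\|w\|^2\langle g,Mg\rangle\ge0 .$$

*Proof.* Since $(M-I)(\kappa I-M)\succeq0$,
$$2\sqrt\kappa\,\|g\|\|Mg\|\le\|Mg\|^2+\kappa\|g\|^2\le(\kappa+1)\langle g,Mg\rangle .$$
Take $\|w\|=1$. The reflection $2w\otimes w-I$ is an isometry, so
$$\langle w,g\rangle\langle w,Mg\rangle\ge\tfrac12\big(\langle g,Mg\rangle-\|g\|\|Mg\|\big)\ge-\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\langle g,Mg\rangle .$$
The last fraction equals $(1-\gamma)/\gamma$. ∎

**Lemma D.2 (Decay).** Let $v=Sw_0\ne0$ and $\dot w_t=-M_tS^*Sw_t$, so that $Sw_t=U(t)v$. Then $\|w_t\|^\gamma\|Sw_t\|^{1-\gamma}$ is non-increasing, and
$$\|U(t)v\|^2\le\|v\|^2\Big(1+\frac{2t\|v\|^2}{\gamma\|w_0\|^2}\Big)^{-\gamma}.$$

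*Proof.* By uniqueness for bounded linear equations, $Sw_t$ never vanishes. Put $g=S^*Sw$, so that $\|Sw\|^2=\langle w,g\rangle$. The logarithmic derivative of the stated quantity is
$$-\gamma\frac{\langle w,Mg\rangle}{\|w\|^2}-(1-\gamma)\frac{\langle g,Mg\rangle}{\langle w,g\rangle},$$
which is non-positive by Lemma D.1.

Set $x=\|Sw_t\|^2/\|v\|^2$. Monotonicity gives $\|w_t\|^2\le\|w_0\|^2x^{1-1/\gamma}$, and Cauchy–Schwarz gives $\|g\|\ge\|Sw\|^2/\|w\|$. Hence
$$\dot x\le-\frac{2\|g\|^2}{\|v\|^2}\le-\frac{2\|v\|^2}{\|w_0\|^2}\,x^{1+1/\gamma}.$$
Integrating proves the bound. ∎

**Lemma D.3 (Energy estimates).**

(a) $\|U(t)v\|$ is non-increasing. If $\|U(u)v\|^2\le Qu^{-\beta}$ on $(0,t]$ with $\beta<1$, then $\ell_t(v)^2\le C_\beta Qt^{1-\beta}$. If $\|U(u)v\|^2=O(u^{-\beta})$ with $\beta>1$, then $\ell_\infty(v)<\infty$.

(b) $\|v-U(t)v\|^2+\ell_t(v)^2/t\le\kappa t\|S^*v\|^2$.

(c) If two such paths satisfy $\|M_u-\bar M_u\|\le\delta$ on $[0,t]$, then $\|U(t)-\bar U(t)\|\le\delta/2$.

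*Proof.* Write $K_u=SM_uS^*$.

(a) We have $\frac{d}{du}\|Uv\|^2=-2\langle Uv,K_uUv\rangle$. Cauchy–Schwarz gives $\ell_{2u}(v)-\ell_u(v)\le\sqrt u\,\|U(u)v\|$. Sum over dyadic intervals.

(b) Put $d=v-U(u)v$. Expanding $\langle v,K_uv\rangle$ gives
$$\tfrac{d}{du}\|d\|^2+\langle Uv,K_uUv\rangle=\langle v,K_uv\rangle-\langle d,K_ud\rangle\le\kappa\|S^*v\|^2 .$$
Integrate and apply Cauchy–Schwarz.

(c) For $d=(U-\bar U)v$,
$$\tfrac{d}{du}\|d\|^2\le-2\|S^*d\|^2+2\delta\|S^*d\|\|S^*\bar Uv\|\le\tfrac12\delta^2\|S^*\bar Uv\|^2 .$$
Finally, $\int\|S^*\bar Uv\|^2\,du\le\frac12\|v\|^2$. ∎

**Lemma D.4 (Spectral bounds).** Let $0<\beta<\gamma$ and $\psi(x)=\min(x,x^{-\beta})$. With $C=C_{\kappa,\beta}$,
$$\|U(t)v\|^2\le C\langle v,(I+tK)^{-\beta}v\rangle, \tag{4}$$
$$\|v-U(t)v\|^2\le C\langle v,\min(tK,I)v\rangle, \tag{5}$$
$$\ell_t(v)^2\le Ct\,\langle v,\psi(tK)v\rangle. \tag{6}$$

*Proof.* Let $v_-$ be the spectral component of $v$ with $tK\in[0,1]$. For $j\ge0$, let $v_j$ be the component with $tK\in(2^j,2^{j+1}]$. Put $v_+=\sum_jv_j$.

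We have $v_j=Sw$ for $w=S^*K^{-1}v_j$, and $\|w\|^2\le t2^{-j}\|v_j\|^2$. Lemma D.2 gives $\|U(t)v_j\|\le2^{-j\gamma/2}\|v_j\|$. Therefore
$$\|U(t)v\|\le\|v_-\|+\Big(\sum_j2^{-j(\gamma-\beta)}\Big)^{1/2}\Big(\sum_j2^{-j\beta}\|v_j\|^2\Big)^{1/2},$$
which proves (4).

For (5), apply Lemma D.3(b) to $v_-$ and use $\|I-U(t)\|\le2$ on $v_+$.

For (6), again apply Lemma D.3(b) to $v_-$. By (4), $\|U(u)v_+\|^2\le Cu^{-\beta}\langle v_+,K^{-\beta}v_+\rangle$, so Lemma D.3(a) bounds $\ell_t(v_+)$. ∎

The right-hand sides of (4)–(6) do not involve $M_t$. This is why the path may depend on the labels.

### D.2 Constructions

In all constructions we rescale time by the constant $(\kappa+1)/2$. The admissible paths are then
$$M_t=I+A_t,\qquad \|A_t\|\le\varepsilon:=\frac{\kappa-1}{\kappa+1}.$$
The preceding lemmas hold with changed constants. We identify $S$ with $K^{1/2}$ by polar decomposition, and set $A_t=0$ on $\ker S$ unless stated otherwise. Let $u_j$ be the eigenvectors of $K$, and write $g_t=K^{1/2}r_t$.

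**Lemma D.5 (Steering).** Let $r_t$ be a smooth path with $g_t\ne0$ and $\dot r_t+Kr_t=K^{1/2}e_t$. It solves (1) for
$$A_t=-\frac{e_t\otimes g_t+g_t\otimes e_t-\langle e_t,g_t\rangle I}{\|g_t\|^2},\qquad\text{and}\qquad \|A_t\|=\frac{\|e_t\|}{\|g_t\|}.$$

*Proof.* We have $A_tg_t=-e_t$. On the span of $e_t$ and $g_t$, the numerator has eigenvalues of modulus $\|e_t\|\|g_t\|$. On the orthogonal complement it equals $-\langle e_t,g_t\rangle I$. ∎

**Lemma D.6 (A slow mode).** Suppose $\lambda_j\downarrow0$, $\lambda_{j+1}/\lambda_j\to1$ and $Kr_0\ne0$. Let $\alpha'>\gamma$. There is a smooth path $A_t$, vanishing near $t=0$, with $\sup_t\|A_t\|<\varepsilon$ and
$$\|r_t\|^2\asymp\|e^{-tK}r_0\|^2+t^{-\alpha'}\qquad(t\ge t_0).$$
If $r_0=u_1$, then also $\|g_t\|^2\asymp t^{-\alpha'-1}$ for $t\ge t_0$, and $t\|\dot A_t\|\le C$. The same holds on the first $N$ eigendirections for $t\le c_0/\lambda_N$, with constants independent of large $N$.

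*Proof.* Fix $a,c>0$ and $p\ge0$. Let $v$ have coordinates satisfying $v_j^2=\lambda_j^a-\lambda_{j+1}^a$, with the same signs as the coordinates of $r_0$. Then $\sum_{\lambda_j\le x}v_j^2$ is at most $x^a$, and is asymptotic to $x^a$ as $x\to0$. Set
$$z_t=t^pe^{-ctK}v .$$
Integration by parts and dominated convergence give, for each integer $i\ge0$,
$$\langle z_t,K^iz_t\rangle\sim a\,\Gamma(a+i)\,t^{2p}(2ct)^{-a-i}. \tag{7}$$
Thus $\|K^{1/2}z_t\|^2\asymp t^{-(1+a-2p)}$. Since $\dot z_t+Kz_t=(p/t+(1-c)K)z_t$,
$$\frac{\|\dot z_t+Kz_t\|^2}{\|Kz_t\|^2}\longrightarrow\Lambda:=(1-c)^2+\frac{4c(1-c)p}{a+1}+\frac{4c^2p^2}{a(a+1)}.$$
We choose the parameters so that $1+a-2p=\alpha'$ and $\Lambda<\varepsilon^2$.

- If $\alpha'<1$, take $a=p=1-\alpha'$ and $c=(1-p)/(1+p)$. Then $\Lambda=4p/(1+p)^2$. This is increasing on $(0,1)$ and equals $\varepsilon^2$ at $p=1-\gamma$.
- If $\alpha'=1$, take $c=1$ and $a=2p$ with $p$ small. Then $\Lambda=2p/(1+2p)$.
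- If $\alpha'>1$, take $c=1$, $p=0$ and $a=\alpha'-1$. Then $\Lambda=0$.

Choose $\varepsilon'<\varepsilon$ and $t_0$ such that $\|\dot z_t+Kz_t\|\le\varepsilon'\|Kz_t\|$ for $t\ge t_0$. Let $\zeta$ rise smoothly from $0$ near $t=0$ to $1$ on $[t_0,\infty)$. Define
$$r_t=e^{-tK}r_0+\delta\,\zeta(t)K^{1/2}z_t,\qquad e_t=\delta\,(\partial_t+K)(\zeta z_t).$$
The two terms of $r_t$ have matching signs in every coordinate. Hence $\|g_t\|$ is at least the norm of either contribution.

For $t\ge t_0$, the second contribution gives $\|e_t\|\le\varepsilon'\|g_t\|$. On $[0,t_0]$, the first gives the same inequality if $\delta$ is small. Lemma D.5 now supplies $A_t$, and the matching signs give the loss estimate.

If $r_0=u_1$, the first term decays exponentially. By (7), $\|g_t\|^2\asymp t^{-\alpha'-1}$ and $t\|\dot g_t\|+t\|\dot e_t\|\le C\|g_t\|$. These imply $t\|\dot A_t\|\le C$.

Finally, deleting the coordinates $j>N$ changes the left side of (7) by at most $t^{2p}\lambda_N^{a+i}$. The relative change is $O((t\lambda_N)^a)$. We use only $i\le4$, so a small $c_0$ preserves all the inequalities. ∎

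**Lemma D.7 (Realisation by ordinary gradient flow).**

(a) Let $P$ be a smooth positive definite matrix field on $\mathcal H=\mathbb R^N$. There is a smooth finite-dimensional model, with $h_0=0$, whose gradient flow has $M_t=P(h_t)$ for all labels.

(b) For a fixed task, any smooth admissible path $M_t$ that is constant near $t=0$ and has $g_t\ne0$ is realised by a smooth model with Hilbert-space parameters.

*Proof.* (a) Nash's theorem [18] states that every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Let $\iota$ be such an embedding of $(\mathbb R^N,P^{-1})$. On a tubular neighbourhood, let $h=G(\theta)$ be normal projection followed by $\iota^{-1}$.

On the embedded manifold, the gradient of any function of $G$ is tangent, and $DG\,DG^\top=P$. The flow started at $\iota(0)$ therefore stays on the manifold and has the required kernel.

(b) Let $h_t$ and $s(t)$ be given by (1), and put $q_t=M_t^{1/2}g_t/\|M_t^{1/2}g_t\|$. Extend them to small negative times. For a scalar $z$ in the range of $s$ and for $w\in\mathcal H$, define
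$$G(z,w)=h_t+M_t^{1/2}(I-q_t\otimes q_t)w,\qquad t=s^{-1}(z).$$
At $w=0$ we have $\partial_zG=M_t^{1/2}q_t$. Hence $DG\,DG^*=M_t$ and $DG^*g_t=(\dot s,0)$. So $(s(t),0)$ is the gradient-flow trajectory. ∎

## E Proofs

### E.1 Proof of Theorem 3.1 (monotonicity)

If $r_0=0$, the flow is stationary. Otherwise apply Lemma D.2 to $w_t=h^\dagger-h_t$. ∎

### E.2 Proof of Theorem 3.2 (ridge up to a constant)

By (4) and (6), the left side of (2) is at most $C\langle r_0,(I+tK)^{-\beta}r_0\rangle$. For $x\ge0$,
$$(1+x)^{-\beta}\le2\beta\int_0^1\frac{u^{\beta-1}}{1+ux}\,du ,$$
as one sees by restricting the integral to $u\le1/(1+x)$. This proves (2).

Taking $\beta=(\alpha+\gamma)/2$ gives the last inequality in (3). The other two follow from the definition of $\mathcal R$ and from $\|h_t\|_k\le\sqrt\kappa\,s(t)$. ∎

### E.3 Proof of Theorem 3.3 (attainable scaling laws)

The spectral theorem gives
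$$\mathcal R(t)=\int_0^\infty e^{-u}\|e^{-utK/2}r_0\|^2\,du .$$
Thus $\mathcal R(t)$ has order $t^{-\alpha}$ if $\alpha<1$, order $t^{-1}\log t$ if $\alpha=1$, and order $t^{-1}$ if $\alpha>1$.

(a) For $0<a<\min(\alpha,\gamma)$ we have $\mathcal R(t)\le Ct^{-a}$. Then (2) gives $\|r_t\|^2\le Ct^{-a}$.

Now suppose $\|r_t\|^2=O(t^{-a})$ with $a>\alpha$. If $\alpha<1$, we may assume $a<1$. Lemma D.3(a) gives
$$\mathcal R(t)\le\|r_t\|^2+\kappa s(t)^2/t=O(t^{-a}),$$
a contradiction. If $\alpha=1$, the same lemma gives $s(\infty)<\infty$. Then $\mathcal R(t)=O(1/t)$, again a contradiction.

(b) The upper bounds follow from (3). For fixed $D>0$ and large $t$,
$$cD^{-\alpha}t^{-\alpha}\le\mathcal R(Dt)\le\|r_t\|^2+\frac{\|h_t\|_k^2}{Dt}.$$
For large $D$, the last term is at most half the left side, because $\alpha<1$. This bounds $\|r_t\|$ below. For small $D$, the term $\|r_t\|^2$ is at most half the left side. This bounds $\|h_t\|_k$, and hence $s(t)$, below.

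(c) If $\alpha'\le\alpha$, apply Lemmas D.6 and D.7(b).

Otherwise $\alpha>1$, so $w=K^{-1/2}r_0$ has finite norm. Write $w=w'+w''$, where $w'\neq0$ consists of finitely many leading coordinates. Let $\zeta$ be a smooth step from $0$ to $1$ inside $(0,1)$. On $[0,1]$ take
$$r_t=K^{1/2}e^{-tK}\big(w'+(1-\zeta(t))w''\big).$$
Here $\|e_t\|\le C\|w''\|$ and $\|g_t\|\ge\|Ke^{-K}w'\|$. Lemma D.5 therefore gives an admissible path once the tail $w''$ is small enough. The frozen-kernel loss started from $r_1$ decays exponentially. Apply Lemma D.6 from time $1$, and then Lemma D.7(b).

Finally, let $\alpha'<\min(\alpha,1)$. For $t\ge t_0$, the construction has
$$h_t=K^{-1/2}(I-e^{-tK})r_0-\delta z_t .$$
The first term has squared norm at most $2t\mathcal R(t)=o(t^{1-\alpha'})$. By (7), $\|z_t\|^2\asymp t^{1-\alpha'}$. So for large $t$,
$$\|r_t\|^2+\lambda\|h_t\|_k^2\ge ct^{-\alpha'}(1+\lambda t)\ge c\lambda^{\alpha'}.$$
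For bounded $t$, the loss is bounded below. ∎

### E.4 Proof of Theorem 3.4 (bias at convergence)

Assume $r_0\ne0$. Let $h^\dagger$ be the minimum-norm interpolant, and put $w=h^\dagger-h_t$ and $y=\|r_t\|/\|r_0\|$. Theorem 3.1 gives $\|w\|\le By^{1-1/\gamma}$. By (1),
$$ds=\frac{\|r_t\|\|r_0\|}{\dot s}\,|dy|,\qquad \dot s\ge\|S^*r_t\|\ge\max\Big(\frac{\|r_t\|^2}{\|w\|},\ \sqrt{\lambda_{\min}}\,\|r_t\|\Big).$$
Since $\|r_0\|\le\sqrt{\lambda_{\max}}B$,
$$s(\infty)\le B\int_0^1\min\big(y^{-1/\gamma},\sqrt\chi\big)\,dy=B\,\frac{\chi^{(1-\gamma)/2}-\gamma}{1-\gamma}.$$

For the converse, take $\lambda_j=j^{-2}$ for $j\le n$ and $r_0=u_1$. Then $B=1$ and $\chi=n^2$. Use Lemma D.6 with $\alpha'\in(\gamma,1)$ up to time $t_*=c_0\chi/2$.

Add a test input whose feature is a unit vector $u_0\in\ker S$. Add to $A_t$ the operator
$$\delta'\zeta(t)\,\frac{u_0\otimes g_t+g_t\otimes u_0}{\|g_t\|},$$
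where $\delta'>0$ is a constant small enough to preserve admissibility. This leaves $r_t$ unchanged and gives
$$\langle h_{t_*},u_0\rangle=\delta'\int_0^{t_*}\zeta(t)\|g_t\|\,dt\ge c\,\chi^{(1-\alpha')/2}.$$
Switch $A_t$ off smoothly during $[t_*,t_*+1]$. This changes the $u_0$ coordinate by $O(1)$, and that coordinate is constant afterwards.

The norm $\|r_t\|$ has strictly negative derivative, so $M_t$ can be written as a smooth function of $\|r_0-Sh_t\|$. This function is constant near both ends of its range. It therefore extends to a smooth field $P(h)$, and Lemma D.7(a) applies. Choose $\alpha'$ close to $\gamma$. ∎

### E.5 Proof of Theorem 4.1 (sharp threshold)

In the eigenbasis of $K$, the coordinates of $f^\dagger$ and $\xi$ are independent centred Gaussians with variances $\lambda_j$ and $\lambda$. Also,
$$f^\dagger-Sh_t=r_t-\xi=U(t)f^\dagger-(I-U(t))\xi. \tag{8}$$

*Step 1: deterministic stopping times.* Let $0<\beta<\gamma$ with $\beta\ne1-1/b$, and let $t\ge1$. Bounds (4) and (5) give
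$$\mathbb E\,\mathrm{Err}(t)\le C\sum_j\Big[\frac{\lambda_j}{(1+t\lambda_j)^\beta}+\lambda\min(t\lambda_j,1)\Big]\le C\big(t^{-\min(\beta,1-1/b)}+\lambda t^{1/b}\big). \tag{9}$$
The condition $\kappa<\kappa_c$ is equivalent to $1-1/b<\gamma$. In that case take $\beta\in(1-1/b,\gamma)$ and $t=1/\lambda$. If $\kappa>\kappa_c$, take $\beta$ close to $\gamma$ and $t=n^{1/(\beta+1/b)}$. This proves both expectation bounds.

*Step 2: the arc length at time $1/\lambda$.* Let $\kappa<\kappa_c$ and $d=n^{1/b}$, so that $\mathcal B_n\asymp\lambda d\asymp d^{1-b}$. Put $Q=\langle r_0,\psi(K/\lambda)r_0\rangle$. The sums in (9) show that $\mathbb EQ\le C\lambda d$. Since $\psi(ux)\le u\psi(x)$ for $u\ge1$, bound (6) gives, simultaneously for all $u\ge1$,
$$s(u/\lambda)\le Cu\sqrt{Q/\lambda}=u\,O_P(\sqrt d). \tag{10}$$

We also need a lower bound. Fix a failure probability. Choose $C_1$ so that $\mathrm{Err}(1/\lambda)\le C_1d^{1-b}$ outside an event of that probability.

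Let $\Pi$ project onto the indices in $[\delta d,2\delta d]$. By the law of large numbers, $\|\Pi f^\dagger\|^2\ge c(\delta d)^{1-b}$ with probability tending to one. Choose $\delta$ so small that $c\delta^{1-b}\ge4C_1$. On both events, $\|\Pi Sh_{1/\lambda}\|\ge\frac12\|\Pi f^\dagger\|$, and so
$$\kappa s(1/\lambda)^2\ge\|h_{1/\lambda}\|_k^2\ge c'(\delta d)^b(\delta d)^{1-b}=c'\delta d .$$
Hence $\sqrt d/s(1/\lambda)=O_P(1)$.

*Step 3: arc ridge.* Since $K\succ0$, we have $\dot s\to0$, so $T$ is almost surely finite. Before $T$ we have $\dot s>\lambda s$. If $u=\lambda T>1$, it follows that
$$e^{u-1}s(1/\lambda)\le s(T)\le u\,O_P(\sqrt d).$$
Therefore $\lambda T=O_P(1)$, and (10) gives $s(T)^2=O_P(d)$.

The normal equations for $m$ give $(S^*S+\lambda)(h_T-m)=\lambda h_T-S^*r_T$. At the stopping time, $\|S^*r_T\|\le\dot s(T)\le\lambda s(T)$. Consequently
$$\|S(h_T-m)\|^2+\lambda\|h_T-m\|_k^2\le\frac{\|\lambda h_T-S^*r_T\|_k^2}{\lambda}\le(1+\sqrt\kappa)^2\lambda s(T)^2=O_P(\mathcal B_n).$$
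Since $\mathbb E\|Sm-f^\dagger\|^2=\mathcal B_n$, part (a) follows.

*Step 4: a slow kernel path.* Let $\kappa>\kappa_c$ and $\lambda_j=j^{-b}$. We use the time scale of Section D.2. Fix $\alpha'\in(\gamma,1-1/b)$ and a small $\eta'>0$, and set
$$t_*=n^{1/(\alpha'+1/b)-\eta'},\qquad \Delta=t_*^{-\alpha'/2}.$$
Then
$$t_*^{1/b}/n=o(\Delta^2),\qquad n^{-1/2}=o(\Delta),\qquad t_*n^{-b}=o(\Delta). \tag{11}$$

Take $A_t$ from Lemma D.6 on the first $N=\lfloor n/2\rfloor$ coordinates, with initial residual $u_1$. For a small constant $\varsigma>0$, multiply it by a smooth function of $t/t_*$ that falls from $1$ to $0$ on $[1,1+\varsigma]$. The bound $t\|\dot A_t\|\le C$ persists.

Let $\bar U$ be the resulting deterministic solution operator, with $M=I$ on the remaining coordinates. Put $t_1=(1+3\varsigma)t_*$. We have $\|\bar U(t_*)u_1\|\asymp\Delta$ and $t_*\|S^*\bar U(t_*)u_1\|^2\asymp\Delta^2$. Lemma D.3(b), started at $t_*$, gives
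$$\|\bar U(t_1)u_1-\bar U(t_*)u_1\|\le C\sqrt\varsigma\,\Delta ,$$
with $C$ independent of $\varsigma$. Fix $\varsigma$ so that $\|\bar U(t_1)u_1\|\ge c\Delta$.

The first coordinate of $f^\dagger$ is standard Gaussian and independent of the others. Hence, for every $\delta>0$,
$$\mathbb P\big(\|\bar U(t_1)f^\dagger\|\le\delta\Delta\big)\le C\delta. \tag{12}$$

*Step 5: a label-independent model.* The model reads the time from its slowest coordinates. Define
$$\omega^2=\sum_{j>N}\lambda_j(\lambda_j+\lambda),\qquad \tau(h)=\frac1\omega\Big(\sum_{j>N}h_j^2\Big)^{1/2},\qquad P(h)=(I+A_{\tau(h)})\oplus I .$$
This field is admissible everywhere. It is smooth because $A_t$ vanishes near $t=0$. Realise it by Lemma D.7(a).

For $j>N$, the flow gives $h_j(t)=r_{0,j}(1-e^{-\lambda_jt})/\sqrt{\lambda_j}$. Thus $\tau(h_t)$ is increasing. By Chebyshev's inequality,
$$\sum_{j>N}\lambda_jr_{0,j}^2=\omega^2\big(1+O_P(n^{-1/2})\big).$$
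With (11), this gives $\tau(h_t)/t=1+o_P(\Delta)$ uniformly on $(0,t_1]$.

Since $t\|\dot A_t\|\le C$, the actual and deterministic kernel paths differ by $o_P(\Delta)$ on $[0,t_1]$. Also $\|f^\dagger\|=O_P(1)$. Lemma D.3(c) therefore gives
$$\|U(t_1)f^\dagger-\bar U(t_1)f^\dagger\|=o_P(\Delta). \tag{13}$$

*Step 6: every stopping time fails.* For $t\le t_1$, monotonicity gives $\|U(t)f^\dagger\|\ge\|U(t_1)f^\dagger\|$. By (5) and (11),
$$\sup_{t\le t_1}\|(I-U(t))\xi\|^2\le C\langle\xi,\min(t_1K,I)\xi\rangle=o_P(\Delta^2).$$
Combining this with (8), (12) and (13), we obtain $\inf_{t\le t_1}\mathrm{Err}(t)\ge n^{-\eta'}\Delta^2$ with probability tending to one.

Also with probability tending to one, $P(h_t)=I$ for all $t\ge(1+2\varsigma)t_*$. Let $\Pi$ project onto the first $J=\lfloor t_*^{1/b}n^{-\eta'}\rfloor$ coordinates. For small $\eta'$ we have $J\to\infty$. For every $t\ge t_1$,
$$\|\Pi r_t\|\le e^{-\varsigma n^{b\eta'}}\|r_0\| .$$
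Meanwhile $\|r_0\|=O_P(1)$, and $\|\Pi\xi\|^2\ge\lambda J/2$ with probability tending to one. By (8), $\inf_{t\ge t_1}\mathrm{Err}(t)\ge\lambda J/4$ with probability tending to one.

Both lower bounds are at least $n^{-b\alpha'/(b\alpha'+1)-C\eta'}$. Choosing $\alpha'$ close to $\gamma$ and $\eta'$ small proves (b). ∎

### E.6 Proof of Corollary C.1 (growing kernel scale)

Set $\tau=\int_0^ta(u)\,du$. In this time variable, Theorem 3.3(b) gives $\|r\|^2\asymp\tau^{-\alpha}$ and $\|h\|_k\asymp\tau^{(1-\alpha)/2}$. Hence $dt/d\tau\asymp\tau^{-\nu(1-\alpha)/2}$, and $t\asymp\tau^{1-\nu(1-\alpha)/2}$. Substituting proves the claim. ∎

### E.7 Proof of Proposition C.2 (inconsistency)

In [6], the density of the training outputs is proportional to $e^{-\beta E(c)}$. Here $E(c)$ is the least squared length of a horizontal path from initialisation to the point of the flow manifold with outputs $c$.

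Let $\varphi(u)=u+\tanh u$. On $\mathbb R^m$ with $m\ge3$, put
$$\Psi(\theta)=\frac{\varphi(\|\theta\|)}{\|\theta\|}\,\theta,\qquad f(x;\theta)=\langle\Psi(\theta),x\rangle,\qquad\theta_0=0 .$$
The map $\Psi$ is smooth, and $D\Psi$ is symmetric with spectrum in $[1,2]$. This gives both assumptions.

Train on the first $n$ coordinate vectors, and let $V$ be their span. At every point of $V$, the training gradients span $V$. The output map is a diffeomorphism from $V$ to $\mathbb R^n$. Hence both the flow orbit and the flow manifold equal $V$, and $E(c)=\varphi^{-1}(\|c\|)^2$.

For every $n$, the density is therefore proportional to $F(\|c\|^2)$, where $F(u)=\exp(-\beta\varphi^{-1}(\sqrt u)^2)$. As in the consistency problem for elliptical laws [19], marginalising from $n=3$ to $n=1$ would require
$$\pi\int_u^\infty F(v)\,dv=C\,F(u)\qquad(u\ge0).$$
This forces $F$ to be exponential, and hence $\varphi$ to be linear, a contradiction. ∎
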